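# Replication Is Asymptotically Optimal for Binary Analog Layers on Noisy Memristors with Few Conversions per Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-design of memristors and algorithms needs a measure of what a device can achieve under the best algorithm. We determine this measure for a linear layer with random ±1 weights, Gaussian inputs, fan-in $n\to\infty$ and polynomially many outputs. The layer is stored on a fixed integer number $\rho$ of devices per weight, with finitely many levels and independent log-normal noise. The weight encoding, the input encoding and the decoder may all be arbitrary and nonlinear. Suppose each output uses at most $n^{1-\delta}$ columns, each read non-adaptively a bounded number of times, or at most $n^{c}$ fully adaptive conversions, where $c$ is a small absolute constant. Then the least mean-square error tends to $1/(1+\rho U)$, where $U$ is half the largest Fisher ratio between two conductance levels. Plain replication attains this error with one conversion per output. The exponent in the non-adaptive condition is optimal: with $\rho n$ conversions and $\rho$ large enough, the error tends to zero. The proof shows that every such read-out can be replaced by an affine decoder with little side information.

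## Introduction

A memristor crossbar evaluates a long dot product with a single analog-to-digital conversion. The same operation also adds up the errors of all the devices involved. Ye et al. [1] address these errors by optimizing fabrication and training together. They model the noise as log-normal and steer fabrication by a score called usability, the normalized length of the monotone part of the conductance curve times $e^{-\sigma}$. The score is validated empirically. Their programme raises a basic question: which property of a device determines its accuracy once the algorithm has been optimized?

The range of possible algorithms is large. Le Gallo et al. [2] analyze the splitting of a weight across several cells, and their noise formula favors cells of equal significance. Aktukmak and Roberts [3] include quantization and derive an optimal base. These are the closest results to ours, and both optimize within a family of linear representations. Other work uses low-rank factorization [4], error-correcting codes [5] or residue arithmetic [6], or derives limits for particular architectures [7]. When cells are read individually, storage is a channel coding problem [8, 9], and coding is far better than repetition. These results leave open whether some nonlinear encoding of both weights and inputs could bring that advantage to a crossbar with few conversions.

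In this study we prove that, for wide layers with random binary weights, none can. For non-adaptive read-outs the conclusion holds almost up to one conversion per weight. The optimal error depends on the device through one explicit number, which gives usability an operational meaning.

## Results

### Usability under the Best Algorithm

A **device** has finitely many levels. When programmed to level $a$, its conductance is $C_ae^{\sigma_a\xi}$, where $C_a,\sigma_a>0$ and $\xi$ is standard Gaussian. No ordering of the levels is assumed. Let $\mu_a$ and $v_a$ be the mean and variance of the conductance, and define

$$U=\max_{a,b}\frac{(\mu_a-\mu_b)^2}{2(v_a+v_b)}.$$

We assume $U>0$.

A **layer** maps $x\sim\mathcal N(0,I_n)$ to $Wx/\sqrt n$. The $m\times n$ matrix $W$ is independent of $x$. Its entries are i.i.d., symmetric, of variance one, and bounded by $w_{\max}$.

A **scheme** has $M\le\rho mn$ devices, partitioned into fixed columns of any sizes. An arbitrary encoder maps the whole of $W$ to levels. Given $W$ and the levels, the conductances $G\in\mathbb R^M$ are independent with the laws above. The encoder may also fill a noiseless memory of $m\sqrt n$ bits, which all read-outs may consult.

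A **conversion** applies any real voltage vector to a column and returns its exact inner product with the conductances there. Each output is computed by its own **read-out** $h(x,G)$, an arbitrary function of $x$ and some conversions. We consider two kinds.

- A *parallel read-out of locality $(N,T)$* chooses at most $N$ columns and at most $T$ voltage vectors for each. These choices are arbitrary functions of $x$.
- An *adaptive read-out of length $T$* makes $T$ conversions, each of which may involve all $M$ devices. Each voltage vector may depend on $x$ and on all earlier results.

The error $\mathcal E$ of a scheme is the mean-square error per output.

**Theorem 1 (Optimal error of an analog layer).** *Fix the device, the weight law, $\rho>0$ and $\delta\in(0,1)$. Let $n\to\infty$, with $m$ bounded by a fixed power of $n$.*

*(a) Suppose all read-outs are parallel with $NT^2\le n^{1-\delta}$, or all are adaptive with $T\le n^{1/4096}$. Then, uniformly over schemes,*

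$$\mathcal E\ge\frac1{1+\rho U}-o(1).$$

*(b) Let $\rho$ be an integer. For ±1 weights, a scheme with $N=T=1$ has error exactly $1/(1+\rho U)$. For a general weight law, such a scheme has error at most $w_{\max}^2\left(\frac1{\rho U}+\frac1{\rho^2}\right)$.*

*(c) Let the weights be ±1, and let the integer $\rho$ exceed the reciprocal of the Shannon capacity of the device in bits. Then there are schemes with $N=\rho n$, $T=1$ and $\mathcal E\to0$.*

Part (a) is the main result, and parts (b) and (c) show that it is sharp. In its range, error $e$ requires $\rho\ge(1/e-1)/U$. At high precision, each further bit therefore costs four times as many devices, whatever code is used.

### Linearization of Read-outs

Neither encoding needs to be continuous. The levels may be a hash of $W$, and the voltages a hash of $x$, so a sensitivity argument does not apply directly. We instead prove a structural statement that assumes nothing about how the stored vector depends on the weights.

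**Theorem 2 (Linearization).** *Fix $\gamma\ge1$ and $\delta\in(0,1)$, with $\delta=1/2$ in the adaptive case. Put $\varepsilon=\delta/(64\lceil16/\delta\rceil)$ and $\lambda=n^{4\varepsilon}$. Let $(w,g)\in\mathbb R^n\times\mathbb R^M$ be any random pair with $M,|g|\le n^\gamma$ and $|w|\le\gamma\sqrt n$. Let $x$ and $Z$ be standard Gaussian vectors, independent of each other and of $(w,g)$. Let $h$ be a read-out as in Theorem 1(a), with $|h|\le\log n$.*

*For large $n$, there is a function $q(w,g)$ with at most $\exp(n^{1-\delta/8})$ values, and there are a vector $c$ and a matrix $A$ depending only on $q$ and $Y=g+\lambda Z$, such that*

$$\Big(\tfrac1n\mathbb E|w-c-Ag|^2\Big)^{1/2}\le(1+o(1))\Big(\mathbb E\big(\tfrac{\langle w,x\rangle}{\sqrt n}-h(x,g+Z)\big)^2\Big)^{1/2}+o(1).$$

*The $o(1)$ terms depend only on $n,\delta,\gamma$.*

The idea is that averaging $x\,h(x,g+Z)$ over inputs recovers $w/\sqrt n$. We set aside a few frequently read directions, after which different inputs read almost orthogonal directions. The average then has very small derivatives of order two and higher. Its value can therefore be recovered from the heavily blurred copy $Y$ and one affine correction. Since $Y$ and $q$ carry little information, what remains is a bound for affine decoders. The proofs are in Supplementary Notes 1–5.

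Several ingredients have precedents. The structure resembles Flanders' analysis of linear spaces of low-rank matrices [10], and $Y$ plays the role of cell sampling [11]. Lemma 1 uses the imaginary-noise estimator of Stefanski [12]. Lemma 2 is a subspace analogue of the dense decompositions in [13]. Lemma 3 uses the row–column splitting behind noncommutative Khintchine inequalities [14].

### Discussion on Device Selection and Scope

If all levels share one $\sigma$ and the on/off ratio is $R$, then

$$U=\frac{(R-1)^2}{2(R^2+1)(e^{\sigma^2}-1)}.$$

The number of intermediate levels does not appear. For nonbinary weights, Theorem 1 shows that $U$ still determines the error for large $\rho$, up to a factor of about $w_{\max}^2$.

This ranking can differ from that of [1], whose score is designed for a mapping with 35 levels. Take $\sigma=0.1$. A device with 35 monotone levels and $R=1.2$ scores $0.90$ there and has $U\approx0.82$. A device whose monotone run has only seven levels but spans $R=10$ scores $0.18$ and has $U\approx40$ on that run.

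The theorem is asymptotic, and our estimates give no useful bound for small arrays. It concerns the reproduction of one unstructured layer, so it does not limit training that makes a whole network tolerate errors. It also excludes compensation of errors measured during programming [15]. The adaptive exponent is not optimized, and we do not know whether it can be raised to $1-\delta$.

## Conclusion

For wide random binary layers with few conversions per output, device–algorithm co-design has an explicit solution: maximize $U$, and replicate each weight on the two levels that attain it. With non-adaptive reading and a bounded number of reads per column, a constant improvement requires $n^{1-o(1)}$ conversions per output.

## Materials and Methods

### 1. Notation and Parameters

All maps are measurable. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. *Negligible* means smaller than every fixed power of $1/n$. For a projection $\Pi$, the tensor $\nabla_\Pi^kf$ is $\nabla^kf$ with $\Pi$ applied to each derivative slot.

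The Hermite tensors are $\mathrm{He}_k(z)=\mathbb E(z+iZ')^{\otimes k}$, with $Z'$ standard Gaussian. Different degrees are orthogonal under the Gaussian law, and $\mathbb E\langle S,\mathrm{He}_k(Z)\rangle^2=k!|S|^2$ for symmetric $S$.

Throughout,

$$k_0=\lceil16/\delta\rceil,\quad \eta=n^{-\delta/4},\quad B=n^\varepsilon,\quad D=\lceil11\lambda^2B^2T\rceil,\quad H=\log n.$$

These choices, together with $k!\ge(k/e)^k$, give

$$\lambda^{2k_0}=n^{\delta/8},\quad \eta^{k_0}\le n^{-4},\quad \lambda^2B^2\le n^{\delta/100},\quad \sum_{k>D}\frac{(2\lambda^2B^2T)^k}{k!}\le2^{-D}.\tag{1}$$

### 2. Standard Inequalities

**(I1) Bernstein.** If $f$ is bounded and its Fourier transform is supported in $[-B,B]^d$, then $|\partial^\alpha f|\le B^{|\alpha|}\sup|f|$.

**(I2) Bessel.** If $F$ is the convolution of a bounded $f$ with $\mathcal N(0,tI)$, then $\sum_\alpha t^{|\alpha|}(\partial^\alpha F)^2/\alpha!\le\sup f^2$ at every point.

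**(I3) Transport [16].** The monotone coupling of a law $\nu$ on $\mathbb R$ with $\mathcal N(0,1)$ has mean-square distance at most $2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))$.

**(I4) Gaussian matrices [17].** A centered $d_1\times d_2$ matrix $X$ with jointly Gaussian entries satisfies
$$\mathbb E\|X\|^2\le2(1+\log(d_1+d_2))\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|).$$

**(I5) Convex concentration [18].** Let $f$ be a convex $\ell$-Lipschitz function of independent variables, each lying in an interval of length $L$. Then $\Pr(|f-\mathbb Ef|>u)\le Ce^{-u^2/(C\ell^2L^2)}$ for an absolute constant $C$.

# Supplementary Information

## Supplementary Note 1: Four Lemmas

**Lemma 1 (Affine estimator).** *Let $f:\mathbb R^M\to\mathbb R^n$ satisfy $\sup|\nabla^kf|\le C^{k+1}$ for some $C$ and all $k$. Let $\Pi$ be an orthogonal projection. Using the entire extension of $f$, put $\hat f(u)=\mathbb Ef(u+i\lambda\Pi Z')$. For fixed $g$, set $Y=g+\lambda Z$, $u=(I-\Pi)g+\Pi Y$, and*

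$$\ell_f=\hat f(u)+\lambda^2\operatorname{tr}(\Pi\nabla^2)\hat f(u)-\nabla\hat f(u)\,\Pi(Y-g).$$

*Then*

$$\ell_f=f(g)-\sum_{k\ge2}\frac{(k-1)\lambda^k}{k!}\langle\nabla_\Pi^kf(g),\mathrm{He}_k(Z)\rangle,\tag{2}$$

*and consequently*

$$\mathbb E|\ell_f-f(g)|^2\le\sum_{k\ge2}\frac{(2\lambda^2)^k}{k!}|\nabla_\Pi^kf(g)|^2.\tag{3}$$

Note that $\ell_f$ is affine in $\Pi g$, with coefficients determined by $\Pi Y$ and $(I-\Pi)g$.

*Proof.* Let $\Psi(z)=\hat f(g+\lambda\Pi z)$. Taylor expansion of $f$ at $g$ gives
$$\Psi(z)=\sum_k\frac{\lambda^k}{k!}\langle\nabla^k_\Pi f(g),\mathrm{He}_k(z)\rangle.$$
The derivative bound justifies termwise operations. The operator $\mathcal L=z\cdot\nabla-\Delta$ multiplies the $k$th term by $k$, and $\ell_f=((1-\mathcal L)\Psi)(Z)$. This proves (2). Orthogonality and $(k-1)^2\le2^k$ give (3). ∎

Next let $\omega$ have law $\pi$. Let $P_\omega=\bigoplus_jP_{\omega,j}$ be an orthogonal projection with one block per column. Assume at most $N$ blocks are nonzero, each of rank at most $T$. A *core* is a subspace $K=\bigoplus_jK_j$. We write $\Pi=\bigoplus_j\Pi_j$ for the projection onto $K^\perp$, and put
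$$\chi_j(\omega_0,\omega)=\|P_{\omega_0,j}\Pi_jP_{\omega,j}\|.$$

**Lemma 2 (Spreading the reads).** *Let $0<\zeta<1$. Outside a set of measure at most $\zeta$, the space splits into pieces of measure at least $\zeta^{1+NT/\eta^2}$. Each piece $\Omega$ has a core of dimension at most $NT^2/\eta^2$ such that, for every $\omega_0$ and every set $J$ of columns,*

$$\pi\big(\chi_j(\omega_0,\omega)>\eta\text{ for all }j\in J\mid\Omega\big)\le\zeta^{|J|}.\tag{4}$$

*Moreover, suppose a law on $\Omega$ satisfies (4) with $\eta^D$ in place of $\zeta$. For a multi-degree $\mathbf k=(k_j)$, put $A_\omega^{\mathbf k}=\bigotimes_j(P_{\omega,j}\Pi_j)^{\otimes k_j}$ and $\eta_{\mathbf k}=\prod_{j:k_j\le D}(2\eta)^{k_j}$. Under that law, for every random tensor $S$,*

$$\|\mathbb E(A_\omega^{\mathbf k})^\top A_\omega^{\mathbf k}\|\le\eta_{\mathbf k},\qquad|\mathbb E(A_\omega^{\mathbf k})^\top S|^2\le\eta_{\mathbf k}\,\mathbb E|S|^2.\tag{5}$$

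*In particular, $\mathbb E\,\Pi P_\omega\Pi\preceq2\eta I$.*

*Proof.* Start with the uncovered set, if its measure exceeds $\zeta$, and with $K=0$. Whenever a pair $(\omega_0,J)$ violates (4), restrict the set to the violating event. For each $j\in J$, also add the range of $\Pi_jP_{\omega_0,j}$ to $K_j$.

Let $Q_j$ project onto the added range. Then $P_{\omega_0,j}\Pi_j=P_{\omega_0,j}\Pi_jQ_j$, so every surviving $\omega$ has $\|Q_jP_{\omega,j}\|>\eta$. Hence $\operatorname{tr}(P_\omega\Pi)$ falls by more than $\eta^2|J|$. This trace starts at no more than $NT$, so the sizes $|J|$ sum to at most $NT/\eta^2$. The procedure therefore stops with the stated measure and dimension. Remove the resulting piece and repeat.

For (5), consider the map $\Phi:u\mapsto(A_\omega^{\mathbf k}u)_\omega$ into $L^2$. The kernel of $\Phi\Phi^*$ has operator norm $\prod_j\chi_j^{k_j}$. Bound $\chi_j^{k_j}$ by $\eta^{k_j}+\mathbf 1[\chi_j>\eta]$ when $1\le k_j\le D$, and by one otherwise. Expanding the product, the Schur test gives
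$$\|\Phi\|^2\le\prod_{j:1\le k_j\le D}(\eta^{k_j}+\eta^D)\le\eta_{\mathbf k}.$$
Both inequalities follow. The last assertion is the case $|\mathbf k|=1$, applied to each block. ∎

**Lemma 3 (Compression in two or more slots).** *Let $2\le k\le k_0$ and $M\le n^\gamma$. Let $x$ be standard Gaussian and $L$ a linear map into $(\mathbb R^M)^{\otimes k}$ with $|L|=1$. Let $A$ be a random $M\times M$ matrix, arbitrarily dependent on $x$, with $\|A\|\le1$ and $\mathbb EA^\top A\preceq2\eta I$. Then*
$$\mathbb E|A^{\otimes k}Lx|=O(\sqrt\eta\log^3n).$$

*Proof.* View $Lx$ as an $M\times M^{k-1}$ matrix $X$. We must bound $\mathbb E|AXA'^\top|$, where $A'=A^{\otimes(k-1)}$ also satisfies $\|A'\|\le1$ and $\mathbb EA'^\top A'\preceq2\eta I$.

Both $\mathbb EXX^\top$ and $\mathbb EX^\top X$ have trace one. Let $Q_a$ and $Q'_a$ be their spectral projections for $(2^{-a-1},2^{-a}]$. These have rank at most $2^{a+1}$. Keep $O(\log n)$ indices, so that the omitted eigenvalues sum to at most $\eta$ on each side. Then $X$ is the sum of the blocks $X_{ab}=Q_aXQ'_b$ and a remainder of mean-square norm at most $2\eta$.

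If $a\le b$, then (I4) gives $\mathbb E\|X_{ab}\|^2=O(2^{-a}\log n)$. Also $\mathbb E|AQ_a|^2\le2\eta\cdot2^{a+1}$. By Cauchy–Schwarz,
$$\mathbb E|AX_{ab}A'^\top|\le\mathbb E\,|AQ_a|\,\|X_{ab}\|=O(\sqrt{\eta\log n}).$$
If $b<a$, use $A'$ instead of $A$. Summing over the blocks finishes the proof. ∎

**Lemma 4 (A nearly Gaussian subspace).** *Let $x$ be a standard Gaussian vector conditioned on an event of probability at least $e^{-\kappa}$. Let $\Sigma=\mathbb Exx^\top$, and assume $\eta\le1/4$. There is a subspace $E$ of codimension at most $9\kappa/\eta$, with projection $P_E$, such that:*

1. *$\|P_E(\Sigma-I)\|\le\sqrt\eta$.*
2. *For every linear map $L$ on $E$ with $|L|=1$, the vector $x_E=P_Ex$ has a coupling with a standard Gaussian $x'$ in $E$ for which $\mathbb E|L(x_E-x')|^2\le2\eta$.*

*Proof.* All divergences here are from the standard Gaussian. The divergence of $x$ is at most $\kappa$. By the maximum-entropy property of Gaussians, it is at least $\frac12\sum_i(s_i-1-\log s_i)$, where the $s_i$ are the eigenvalues of $\Sigma$. Thus at most $8\kappa/\eta$ eigenvalues have $|s_i-1|>\sqrt\eta$. Remove their eigenvectors.

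From what remains, repeatedly remove a subspace $F$ on which the marginal has divergence greater than $\eta\dim F$, passing to its orthogonal complement. Divergence from a product measure is superadditive, so this removes at most $\kappa/\eta$ dimensions. Call the final space $E$. Property 1 holds by construction.

Diagonalize $L^\top L$, with eigenvalues $\beta_1\ge\beta_2\ge\cdots$. In this basis, map each coordinate monotonically to a standard Gaussian, conditionally on the earlier coordinates. This produces $x'$. By (I3), $\mathbb E(x_i-x_i')^2\le2d_i$, where $d_i$ is the $i$th conditional divergence. The chain rule gives $\sum_{i\le r}d_i\le\eta r$ for every $r$. Summation by parts gives $\sum_i\beta_id_i\le\eta$, which proves property 2. ∎

## Supplementary Note 2: Proof of Theorem 2 for Parallel Read-outs

**(Band limiting)** Put $F_x(g)=\mathbb Eh(x,g+Z)$. This function is $H$-Lipschitz. By Jensen's inequality it suffices to prove the theorem with $F_x(g)$ in place of $h(x,g+Z)$.

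Let $P_{x,j}$ project onto the span of the voltage vectors used in column $j$. In orthonormal bases of these spans, $h(x,\cdot)$ is a function $h_x$ of $d\le NT$ coordinates. With $\phi$ the density of $\mathcal N(0,1/2)$, we have $F_x=h_x*\phi^{\otimes d}*\phi^{\otimes d}$.

Fix a smooth even cutoff that equals one near zero and is supported in $[-1,1]$. Define $\psi$ by multiplying the Fourier transform of $\phi$ by this cutoff, dilated by $B$. Then $\|\psi-\phi\|_{L^1}$ is negligible. Hence
$$\tilde F_x=h_x*\psi^{\otimes d}*\phi^{\otimes d}$$
differs from $F_x$ by a uniformly negligible amount, and $|h_x*\psi^{\otimes d}|\le2H$. By (I1) and (I2), every multi-index $\beta$ satisfies

$$\sum_\alpha\frac{2^{-|\alpha|}}{\alpha!}(\partial^{\alpha+\beta}\tilde F_x)^2\le4H^2B^{2|\beta|}.\tag{6}$$

**(Choosing a piece)** Apply Lemma 2 to $\omega=x$ with $\zeta=\eta^D$. By (1), every piece has measure at least $e^{-\kappa}$ and core dimension at most $\kappa$, where $\kappa=n^{1-0.4\delta}$. By averaging, some piece $\Omega$ has conditional mean-square error at most $1+o(1)$ times the overall error. Fix this piece, its projection $\Pi$, and the subspace $E$ from Lemma 4. Define
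$$f(g)=\mathbb E_\Omega[x_E\tilde F_x(g)].$$
By (6), Lemma 1 applies to $f$. We show that the sum in (3) is $o(1)$, uniformly in $g$.

**(Degrees $2\le k\le k_0$)** The tensor $S_x=\nabla^k\tilde F_x(g)$ is fixed by $P_x^{\otimes k}$, and $|S_x|=O(H)$ by (6). Pair $\nabla_\Pi^kf(g)$ with a unit tensor, viewed as a map $L:E\to(\mathbb R^M)^{\otimes k}$. The result is
$$\mathbb E_\Omega\langle(P_x\Pi)^{\otimes k}Lx_E,S_x\rangle.$$
Replace $x_E$ by the Gaussian vector from Lemma 4, and then apply Lemma 3 with $A=P_x\Pi$. This bounds the pairing by $O(H\sqrt\eta\log^3n)$. These degrees therefore contribute $O(\lambda^{2k_0}\eta\log^8n)=o(1)$.

**(Degrees $k>k_0$)** Split each derivative according to its multi-degree $\mathbf k$ across columns, so that
$$\frac{|\nabla^k_\Pi f|^2}{k!}=\sum_{|\mathbf k|=k}\frac{|\nabla_\Pi^{\mathbf k}f|^2}{\mathbf k!}.$$
Apply (5) to each coordinate of $f$, and use $\mathbb E_\Omega|x_E|^2\le2n$. The contribution of these degrees is at most

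$$2n\sup_x\sum_{|\alpha|>k_0}(2\lambda^2)^{|\alpha|}\,\eta_{\mathbf k(\alpha)}\frac{(\partial^\alpha\tilde F_x(g))^2}{\alpha!},\tag{7}$$

where $\mathbf k(\alpha)$ lists the degree of $\alpha$ in each column.

Let $J$ be the set of columns of degree greater than $D$. Write $\alpha=\alpha'+\beta$, where $\beta$ is the part in $J$. The weight attached to $\alpha'$ in (7) is $(8\lambda^2\eta)^{|\alpha'|}2^{-|\alpha'|}$, and $8\lambda^2\eta<1$.

By (6), the terms with $J=\emptyset$ sum to at most $4H^2(8\lambda^2\eta)^{k_0}$. For a fixed nonempty $J$, sum over $\alpha'$ using (6), and then over $\beta$ using the multinomial theorem and (1). The result is at most $4H^22^{-D|J|}$. Only $N$ columns are read, so (7) is at most
$$8nH^2\big[(8\lambda^2\eta)^{k_0}+(1+2^{-D})^N-1\big]=o(1).$$

**(Recovering the weights)** For fixed $(w,g)$, let $e(x)=\langle w,x\rangle/\sqrt n-F_x(g)$. By property 1 of Lemma 4 and Cauchy–Schwarz,
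$$|\mathbb E_\Omega x_Ee|^2\le(1+\sqrt\eta)\,\mathbb E_\Omega e^2,\qquad \mathbb E_\Omega x_Ee=P_Ew/\sqrt n-f(g)+o(1).$$

Round the coordinates of $(I-\Pi)g$ and $(I-P_E)w$, in fixed orthonormal bases of $K$ and $E^\perp$, to multiples of $1/n$. Let $q$ record the results. The logarithm of its number of values is $O(\kappa\eta^{-1}\log n)\le n^{1-\delta/8}$.

Let $g^*$ be $g$ with its core part rounded, and let $w^*$ be the rounded $(I-P_E)w$. Both rounding errors are at most $n^{-1/2}$, so $f(g^*)=f(g)+o(1)$. Apply Lemma 1 at $g^*$. Since $\Pi g^*=\Pi g$, the estimator $w^*+\sqrt n\,\ell_f$ has the form $c+Ag$, with $c,A$ determined by $(q,Y)$. The triangle inequality in $L^2$ gives the stated error. ∎

## Supplementary Note 3: Proof of Theorem 2 for Adaptive Read-outs

Here $\varepsilon=1/4096$, $\eta=n^{-1/8}$, $k_0=32$ and $T\le n^\varepsilon$. We decompose the space of transcripts and average over a sample of pieces.

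**(Transcripts)** By Gram–Schmidt and padding, we may assume that exactly $T\le M$ orthonormal directions are read. A transcript is $\omega=(x,y)$, where $y\in\mathbb R^T$ lists the results. It determines the output $h$, the matrix $V_\omega$ whose rows are the directions, and the projection $P_\omega=V_\omega^\top V_\omega$.

Write $\Pr_g$ for the law of $\omega$ when $g+Z$ is read. Under this law, $z=y-V_\omega g$ is standard Gaussian and independent of $x$. Given $x$, the density of $y$ is $\varphi(y-V_\omega g)$, where $\varphi$ is the standard Gaussian density on $\mathbb R^T$. By Bessel's inequality,
$$|w/\sqrt n-\mathbb E_g[xh]|^2\le\mathbb E_g(\langle w,x\rangle/\sqrt n-h)^2.$$
It therefore suffices to approximate $\mathbb E_g[xh]$ by an estimator of the required form, with mean-square error $o(1)$ for each $g$.

**(Pieces)** Under the reference law $\pi$, let $x$ be Gaussian and let $y$ be independent and uniform on $[-2n^\gamma,2n^\gamma]^T$. This cube has volume $\Gamma=n^{O(T)}$. On the cube, $\Pr_g$ has density at most $\Gamma$ with respect to $\pi$, and its mass outside is negligible.

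Apply Lemma 2 with a single column and $\zeta=\eta^D/(n\Gamma)$. The pieces do not depend on $g$, and each has measure at least $e^{-\kappa}$, where $\kappa=n^{0.26}$. Put $\alpha_\Omega=\pi(\Omega)/\Pr_g(\Omega)$, and call $\Omega$ *heavy* if $\alpha_\Omega\le n$. Heavy pieces have total $\Pr_g$-mass at least $1-3/n$. On a heavy piece, $\Pr_g(\cdot\mid\Omega)\le n\Gamma\,\pi(\cdot\mid\Omega)$. Hence (5) holds under both conditional laws.

**(Band limiting)** Obtain $\tilde\varphi$ by restricting the Fourier transform of $\varphi$ to the ball of radius $B$. Fourier inversion and the bound $|t|^k\le2^k\sqrt{k!}\,e^{|t|^2/8}$ give

$$|\nabla^k\tilde\varphi|\le B^k,\qquad|\nabla^k(\varphi-\tilde\varphi)|\le2^k\sqrt{k!}\,e^{-B^2/8}.\tag{8}$$

Define $f_\Omega(u)=\Gamma\,\mathbb E_\pi[xh\,\tilde\varphi(y-V_\omega u)\mid\Omega]$. For a heavy piece with projection $\Pi$, put
$$\tau_k(\Omega)=\mathbb E_g\big[h\,x\otimes(\Pi V_\omega^\top)^{\otimes k}\mathrm{He}_k(z)\mid\Omega\big]\quad(k\le D),$$
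and put $\tau_k(\Omega)=0$ for $k>D$. If $\tilde\varphi$ were replaced by $\varphi$, then $\alpha_\Omega\nabla_\Pi^kf_\Omega(g)$ would equal $\tau_k(\Omega)$ for $k\le D$.

Under either conditional law, $\|\mathbb E[xx^\top\mid\Omega]\|=O(\kappa)$ by the Gaussian tail bound. Using (5) and (8) for $k\le D$, and (1) and (8) for $k>D$, we obtain

$$\sum_{k\ge0}\frac{(2\lambda^2)^k}{k!}|\alpha_\Omega\nabla_\Pi^kf_\Omega(g)-\tau_k(\Omega)|^2\le n^{O(T)}(e^{-B^2/4}+2^{-D})=o(1).\tag{9}$$

**(Sampling)** Draw $\lceil\sqrt n\rceil$ independent transcripts from $\Pr_g$, independently of the noise in $Y$. Average $\alpha_\Omega\ell_{f_\Omega}$ over the pieces containing them, using each piece's own core. A transcript outside the heavy pieces contributes zero. Let $\bar\tau_k$ be the corresponding average of $\tau_k(\Omega)$. By (2) and (9), it remains to show

$$\mathbb E|\bar\tau_0-\mathbb E_g[xh]|^2+\sum_{2\le k\le D}\frac{(2\lambda^2)^k}{k!}\mathbb E|\bar\tau_k|^2=o(1).\tag{10}$$

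We use $\mathbb E|\mathrm{He}_k(z)|^2=k!\binom{T+k-1}{k}\le k!\,T^k$.

*High degrees.* By (5) and convexity, $\mathbb E|\bar\tau_k|^2\le(2\eta)^knH^2k!\,T^k$. The terms with $k>k_0$ sum to at most $nH^2\sum_{k>k_0}(4\lambda^2\eta T)^k=o(1)$.

*Variances in degrees $k\le k_0$.* The bound on $\mathbb E_g[xx^\top\mid\Omega]$ gives
$$|\tau_k(\Omega)|^2\le O(\kappa H^2)\,\mathbb E_g[|\mathrm{He}_k(z)|^2\mid\Omega].$$
The variances therefore contribute $O(\kappa H^2(\lambda^2T)^{k_0}/\sqrt n)$. This is $o(1)$, because $(\lambda^2T)^{k_0}\le n^{9/128}$.

*Means in degrees $k\le k_0$.* By Bessel's inequality, $\mathbb E\bar\tau_0$ is within $H\sqrt{3/n}$ of $\mathbb E_g[xh]$. For $k\ge2$, let $A=P_\omega\Pi$ on each heavy piece and $A=0$ elsewhere. Then $\mathbb E_gA^\top A\preceq2\eta I$. Outside an event of negligible probability, $|\mathrm{He}_k(z)|=O((T\log^2n)^{k/2})$, and that event contributes negligibly by Cauchy–Schwarz. Pairing with a unit tensor and applying Lemma 3 gives $|\mathbb E\bar\tau_k|^2\le\eta T^k(\log n)^{O(1)}$. The means contribute $o(1)$, since $9/128<1/8$.

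This proves (10). For each $g$, fix a list of pieces whose error is at most the average.

**(Side information)** Let $q$ list these pieces, their coefficients $\alpha_\Omega$, and their core coordinates of $g$. Round all real numbers to precision $\exp(-n^{11\varepsilon})$. Each $f_\Omega$ is a superposition of frequencies of norm at most $B$, with total mass $n^{O(T)}$. Thus $\hat f_\Omega$ and its first three derivatives are bounded by $\exp(O(n^{10\varepsilon}))$, and rounding changes the estimator by $o(1)$ in $L^2$. Each piece needs $O(n^{0.26})$ bits, so $q$ has at most $\exp(n^{15/16})$ values. ∎

## Supplementary Note 4: The Limit of Affine Decoders

We first extract a small Gaussian component from the device noise. Put $s=n^{-\varepsilon}$.

**Lemma 5 (Gaussian component).** *Fix $C$. For each level $a$ and large $n$, there is a law $\nu_a'$ on $[0,n^\varepsilon]$ such that $\nu_a'*\mathcal N(0,s^2)$ is within $n^{-C}$ of the conductance law in total variation. The mean and variance of $\nu_a'$ tend to $\mu_a$ and $v_a$.*

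*Proof.* The log-normal density $p$, extended by zero, is a Schwartz function. For fixed $J$, put
$$p_J=\sum_{j<J}\frac{(-s^2/2)^j}{j!}\,p^{(2j)}.$$
Differentiating $p_J*\mathcal N(0,s^2)$ in $s^2$ gives a telescoping sum. It follows that $\|p_J*\mathcal N(0,s^2)-p\|_{L^1}=O(s^{2J})$.

The ratio $p^{(j)}(u)/p(u)$ is $u^{-j}$ times a polynomial in $\log u$. Hence $p_J=(1+o(1))p$ uniformly on $[\sqrt s,1/s]$, and the integral of $|p_J|$ outside this interval is negligible. Restrict $p_J$ to the interval, normalize, and take $J$ large enough. ∎

**Lemma 6 (Affine decoders).** *Let $w$ list the $\Theta=mn$ weights, and let $a_i(w)$, $i\le M\le\rho\Theta$, be any levels. Given $w$, let the $g_i\sim\nu'_{a_i}$ be independent. Let $Q$ be side information with $I(Q;(w,g))=o(\Theta n^{-2\varepsilon})$. Then any $c,A$ determined by $Q$ satisfy*
$$\mathbb E|w-c-Ag|^2\ge\Big(\frac1{1+\rho U}-o(1)\Big)\Theta.$$

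*Proof.* In this proof $\mu_a,v_a,U$ refer to the laws $\nu_a'$, which changes them by $o(1)$. Put $t=1/(1+\rho U)$ and fix a small $\beta>0$. We claim that, uniformly over deterministic $c,A$,

$$\Pr\big(|w-c-Ag|<(\sqrt{t-6\beta}-\beta)\sqrt\Theta\big)\le\exp(-c_\beta\Theta n^{-2\varepsilon})\tag{11}$$

for some $c_\beta>0$. Given the claim, data processing for relative entropy bounds the probability of the same event with $c(Q),A(Q)$ by
$$\frac{I(Q;(w,g))+\log2}{c_\beta\Theta n^{-2\varepsilon}}=o(1).$$
Letting $\beta\to0$ then proves the lemma.

To prove (11), put $\Lambda^2=2/(\beta\min_av_a)$ and define a contraction $S$ as follows.

- **Case 1.** At least $\beta\Theta$ singular values of $A$ exceed $\Lambda$. Let $S$ shrink their left singular directions so that these values become $\Lambda$.
- **Case 2.** Otherwise, let $S$ be the orthogonal projection that removes those directions.

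In both cases $A'=SA$ has norm at most $\Lambda$. Write $b_i$ for its columns, and put $c'=Sc$. Then $|w-c-Ag|\ge|Sw-c'-A'g|$. Given $w$, the mean square of the right side is
$$\Phi(w)=|z|^2+\sum_iv_{a_i}|b_i|^2,\qquad z=Sw-c'-\sum_i\mu_{a_i}b_i.$$
That right side is convex and $\Lambda$-Lipschitz in $g$. By (I5), it is at least $\sqrt{\Phi(w)}-\beta\sqrt\Theta$, except with a probability of the size allowed in (11). It remains to show that $\Phi(w)\ge(t-6\beta)\Theta$, except with probability exponentially small in $\Theta$.

In Case 1 we always have $\Phi\ge2\Theta$. In Case 2, if $|c'|$ exceeds a sufficiently large constant times $\sqrt\Theta$, then $|z|^2\ge\Theta$. So assume $|c'|=O(\sqrt\Theta)$. From $|z|^2\ge2t\langle w,z\rangle-t^2|w|^2$ we obtain
$$\Phi(w)\ge2t|Sw|^2-t^2|w|^2-\psi(w),$$
where
$$\psi(w)=2t\langle w,c'\rangle+\sum_i\max_a\big(2t\mu_a\langle w,b_i\rangle-v_a|b_i|^2\big).$$

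The encoder no longer appears. For $b_i\ne0$, the average of the $i$th maximum at $w$ and at $-w$ is
$$\frac12\max_{a,a'}\Big(2t(\mu_a-\mu_{a'})\langle w,b_i\rangle-(v_a+v_{a'})|b_i|^2\Big)\le Ut^2\frac{\langle w,b_i\rangle^2}{|b_i|^2}.$$
Here we used $|\mu_a-\mu_{a'}|\le\sqrt{2U(v_a+v_{a'})}$ and completed the square. Since $w$ is symmetric and isotropic, $\mathbb E\psi\le\rho Ut^2\Theta$.

The function $\psi$ is convex and $O(\sqrt\Theta)$-Lipschitz. The functions $|w|$ and $|Sw|$ are convex and 1-Lipschitz. By (I5), except with exponentially small probability,
$$|Sw|^2\ge(1-2\beta)\Theta,\qquad|w|^2\le(1+\beta)\Theta,\qquad\psi(w)\le(\rho Ut^2+\beta)\Theta.$$
Hence $\Phi(w)\ge(2t-t^2-\rho Ut^2-6\beta)\Theta=(t-6\beta)\Theta$. ∎

## Supplementary Note 5: Proof of Theorem 1

**(a)** Fix any randomness of the scheme at a value with at most average error. Given $W$, each target output is Gaussian with variance at most $w_{\max}^2$. Clipping the outputs to $[-H,H]$ therefore raises $\sqrt{\mathcal E}$ by at most $o(1)$.

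By Lemma 5 with $C$ large, we can replace $G$ by $g+sZ$, with $g$ as in Lemma 6, at a total variation cost of at most $1/n$. The squared errors have second moments $O(\log^4n)$, so $\mathcal E$ changes by $o(1)$.

For each output $r$ and each content of the digital memory, apply Theorem 2 to the conditional law of $(w_r,g/s)$, where $w_r$ is row $r$ of $W$. Rescale the read-out accordingly, and use the same $Y=g/s+\lambda Z$ every time. Let $Q$ consist of $Y$, the digital memory, and the $m$ values $q$. Stacking the estimators and using the triangle inequality in $L^2$, we obtain $c,A$ determined by $Q$ with
$$\big(\mathbb E|w-c-Ag|^2/\Theta\big)^{1/2}\le(1+o(1))\sqrt{\mathcal E}+o(1).$$

The coordinates of $g/s$ are at most $n^{2\varepsilon}$. The capacity bound for Gaussian channels gives
$$I(Q;(w,g))\le\frac{Mn^{4\varepsilon}}{2\lambda^2}+m\sqrt n+mn^{1-\delta/8}=o(\Theta n^{-2\varepsilon}).$$
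Lemma 6 now proves (a).

**(b)** Let the levels $a,b$ attain $U$. For a weight $w$, round $\rho(1+w/w_{\max})/2$ randomly and without bias to an adjacent integer $k$. Program $k$ of its $\rho$ devices to $a$ and the others to $b$. Put
$$\hat w=w_{\max}\frac{2\sum_{i=1}^{\rho}G_i-\rho(\mu_a+\mu_b)}{\rho(\mu_a-\mu_b)}.$$
This estimate is unbiased given $w$. Rounding contributes variance at most $w_{\max}^2/\rho^2$. Since $\mathbb Ek=\rho/2$, the device noise contributes $w_{\max}^2/(\rho U)$ on average.

Place all devices of one output in one column, and drive each device with the input coordinate of its weight. One conversion then determines $\sum_i\hat w_ix_i/\sqrt n$. This proves the general bound. For ±1 weights there is no rounding. Multiplying the output by $\theta=\rho U/(1+\rho U)$ gives error
$$(1-\theta)^2+\frac{\theta^2}{\rho U}=\frac1{1+\rho U}.$$

**(c)** Encode each row with a channel code of length $\rho n$, and read each device in its own column. By Shannon's channel coding theorem, the probability of decoding a row incorrectly can be made to tend to zero. The mean-square error is at most four times that probability. ∎
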